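\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bF}{\mathbb{F}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Proof for Secure, Private, and Batch Distributed Matrix Multiplication: Privacy as Security for Another Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In block-partitioned matrix multiplication, each of $N$ workers multiplies one pair of coded blocks. Yu and Avestimehr showed that $L$ matrix products can be recovered from any $2LR-1$ workers, where $R$ is the bilinear complexity of the block product. They gave five further thresholds for hiding the data, or a request into a stored library, from the workers. We prove all six thresholds by one short argument, over any finite field with at least $N+LR$ elements, using only polynomial interpolation. Earlier proofs design special queries and then verify that the unrequested matrices align with a masking term. We instead absorb the library into the bilinear map that the workers evaluate, which makes the private settings instances of the secure one. Our queries are longer than the original ones, but their length, which the theorem does not restrict, remains independent of the matrix dimensions. The same observation converts any fully secure linear scheme with fixed coefficients and separate keys into a private scheme with the same threshold.
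\end{abstract}

\section{Introduction}

A master that distributes a matrix product among many workers has to cope with workers that are slow and with workers that are curious. Coded computing addresses both by handing out linear combinations of blocks of the inputs. Its main performance measure is the recovery threshold, the number of results that always suffices for decoding.

For inputs cut into $p$-by-$m$ and $p$-by-$n$ blocks, the entangled polynomial codes of Yu, Maddah-Ali, and Avestimehr \cite{YMA} achieve the threshold $2R(p,m,n)-1$. Here $R(p,m,n)$ is the bilinear complexity of the block product, which is $o(pmn)$ when all three parameters grow \cite{Strassen}. Yu and Avestimehr \cite{YA} carried this bound over to secure multiplication \cite{CT}, where the inputs are hidden; to private multiplication \cite{KL}, where the choice of a matrix from a library is hidden; and to batch multiplication \cite{JJ}, where several products are wanted. Their Theorem~4 lists six thresholds and contains their other three theorems.

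The longest part of the proof in \cite{YA} concerns privacy. Following Kim and Lee \cite{KL}, it hides a random evaluation point among decoys, and rescales the code so that the unrequested matrices collapse into one term. Later works use secret-shared queries and tolerate collusion \cite{KYL,ZL,TD}. The closest to ours, and the simplest earlier treatment we know, is that of Zhu and Li \cite{ZL}, to whom the idea of deriving private schemes from secure ones is due. They start from the encoding polynomial of a secure scheme and design queries under which the wanted and unwanted blocks align into a polynomial of the same shape. This is done once for one library and again for two.

We show that the query design and the alignment argument can both be omitted. A worker that combines its library with a coefficient vector $v$, and multiplies the result by a block $u$, evaluates a \emph{bilinear function of $(u,v)$}. The usual argument for secure multiplication works for every bilinear function, including one that the master does not know. Applied to this function, it hides $v$, and hence the request. The six thresholds thus become six substitutions into one lemma, whose proof is a few lines long.

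The coding ingredients are classical. The lemma is the packed form, due to Franklin and Yung \cite{FY}, of Shamir's secret sharing \cite{Shamir}, with shares multiplied as in \cite{BGW}. It also underlies Lagrange coded computing \cite{LCC}. Sharing a selection vector goes back to private information retrieval \cite{CGKS}, where packed queries were used by Henry, Huang, and Goldberg \cite{HHG}; Raviv and Karpuk \cite{RK} share more general functions. Our contribution is the change of product and the shorter proof that it gives. We do not improve the thresholds of \cite{YA}.

\section{Overview of Coded Matrix Multiplication}\label{sec:pre}

We use the model of \cite{YA}. Matrices $A\in\bF^{s\times t}$ and $B\in\bF^{s\times r}$ are cut into $p$-by-$m$ and $p$-by-$n$ arrays of equal blocks, and the master wants $A^\intercal B$. Worker $i\in[N]=\{1,\dots,N\}$ obtains coded blocks $\tilde A_i\in\bF^{\frac sp\times\frac tm}$ and $\tilde B_i\in\bF^{\frac sp\times\frac rn}$ and returns $\tilde A_i^\intercal\tilde B_i$. A scheme has \emph{recovery threshold} $\tau\le N$ if any $\tau$ results suffice to decode.

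A scheme is \emph{linear} if each coded block is a linear combination of blocks of the corresponding input and of i.i.d.\ uniform key blocks, and if the decoder outputs linear combinations of the results. The decoder has no access to the inputs or the keys.

\subsection{Polynomial Interpolation}

All vector spaces are finite-dimensional over $\bF$. Let $V[x]_{<d}$ be the space of polynomials of degree less than $d$ with coefficients in $V$. For distinct $z_1,\dots,z_d\in\bF$,
\begin{align}\label{eq:int}
h\mapsto(h(z_1),\dots,h(z_d))\quad\text{is a bijection from }V[x]_{<d}\text{ onto }V^d.
\end{align}
Moreover, each value $h(z)$ is a linear combination of $h(z_1),\dots,h(z_d)$, with scalar weights that depend only on the points. This is Lagrange interpolation in each coordinate, and it is the only result that we assume.

\subsection{Bilinear Complexity}\label{sec:rank}

Suppose first that the blocks are scalars. The \emph{bilinear complexity} $R(p,m,n)$ is the least $R$ for which there are linear forms $\alpha_k,\beta_k$, $k\in[R]$, such that every entry of $A^\intercal B$ is a fixed linear combination of the products $\alpha_k(A)\beta_k(B)$. These identities say that each monomial has the same coefficient on both sides. They therefore hold for blocks of any size, with the products $\alpha_k(A)^\intercal\beta_k(B)$. As in \cite{YMA,YA}, this is the starting point of the code.

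\section{Secure, Private, Batch Settings and Main Results}\label{sec:main}

We write $\bA$ and $\bB$ for all the left and right input data of a setting, and $D$ for the request, taken to be constant if there is none. These three are independent and uniformly distributed.

\subsection{Secure Distributed Matrix Multiplication}

The master encodes both inputs. A scheme is \emph{one-sided $T$-secure} or \emph{fully $T$-secure} if, respectively,
\begin{align}\label{eq:sec}
I(\{\tilde A_i\}_{i\in\cT};\bA)=0\qquad\text{or}\qquad I(\{\tilde A_i,\tilde B_i\}_{i\in\cT};\bA,\bB)=0
\end{align}
for every set $\cT$ of at most $T$ workers.

\subsection{Private Distributed Matrix Multiplication}

The workers store a library $\bB=(B^{(1)},\dots,B^{(M)})$, and the master wants $A^\intercal B^{(D)}$. It sends worker $i$ the block $\tilde A_i$ and a query $Q_i$, from which the worker forms $\tilde B_i$. The scheme is \emph{private} if the first of the conditions
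\begin{align}\label{eq:pri}
I(D;Q_i,\tilde A_i,\bB)=0,\qquad I(\tilde A_i;\bA)=0
\end{align}
holds for every $i$, and \emph{private and secure} if both do.

In the \emph{fully private} setting the workers also store $\bA=(A^{(1)},\dots,A^{(M)})$, and the master wants $(A^{(D)})^\intercal B^{(D)}$. Worker $i$ forms both coded blocks from its query, and the requirement is
\begin{align}\label{eq:fpri}
I(D;Q_i,\bA,\bB)=0\qquad\text{for every }i.
\end{align}

\subsection{Batch Distributed Matrix Multiplication}

In the batch version of a setting, each matrix above is replaced by a list of $L$ matrices, and two lists are multiplied term by term. A worker still multiplies just one pair of blocks. The following is \cite[Theorem~4]{YA}; taking $L=1$ gives \cite[Theorems~1--3]{YA}.

\begin{theorem}[Yu and Avestimehr]\label{thm:main}
Let $R=R(p,m,n)$, and let $\bF$ be a finite field with at least $N+LR$ elements. Linear schemes for batch multiplication achieve each of the following recovery thresholds, whenever $N$ is at least that threshold:
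\begin{itemize}
\item basic (nothing hidden): $2LR-1$;
\item one-sided $T$-secure: $2LR+T-1$;
\item fully $T$-secure: $2LR+2T-1$;
\item private: $2LR$;
\item private and secure: $2LR+1$;
\item fully private: $2LR+1$.
\end{itemize}
In the basic setting, any field with at least $N$ elements suffices, finite or not.
\end{theorem}

\begin{remark}
The field is assumed in \cite{YA} to be sufficiently large, and finite whenever something is hidden. The secure and private constructions there also use at least $N+LR$ field elements.
\end{remark}

\begin{remark}
Our queries consist of $LMpn$ scalars, or $LMp(m+n)$ in the fully private setting, compared with $M$ in \cite{YA}. They are the coefficients that the worker applies to its stored blocks. Their number does not depend on $s,t,r$, and the model places no limit on it.
\end{remark}

The step from security to privacy does not depend on polynomials. The next statement, which is not needed for Theorem~\ref{thm:main}, records this. Zhu and Li \cite{ZL} obtained such a conversion for polynomial codes and for Lagrange codes. Ours applies, for example, to every secure scheme in the linear framework of Makkonen and Hollanti \cite{MH}.

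\begin{theorem}\label{thm:conv}
Let $\bF$ be finite and $T\ge1$. Suppose that a fully $T$-secure linear scheme has fixed encoding and decoding coefficients and separate keys for its two inputs. Then, for every $M$, there are a private and secure linear scheme and a fully private linear scheme with the same $\bF,N,L,p,m,n$ and the same recovery threshold. In both, the messages sent to any $T$ workers are jointly independent of $(\bA,\bB,D)$.
\end{theorem}

\section{Achievability Schemes for Secure, Private, and Batch Multiplication}\label{sec:proof}

This section proves Theorem~\ref{thm:main}. Put $K=LR$, and fix distinct public points $x_1,\dots,x_K,y_1,\dots,y_N\in\bF$.

\begin{lemma}\label{lem}
Let $a,b\ge0$ be integers with $2K+a+b-1\le N$. Given vectors $u_1,\dots,u_K\in U$ and $v_1,\dots,v_K\in V$, draw $f\in U[x]_{<K+a}$ and $g\in V[x]_{<K+b}$ independently and uniformly, subject to
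\[
f(x_k)=u_k,\qquad g(x_k)=v_k\qquad(k\in[K]).
\]
\begin{enumerate}
\item[(i)] Any $a$ of the values $f(y_i)$ and any $b$ of the values $g(y_i)$ are jointly uniform on $U^a\times V^b$.
\item[(ii)] For every bilinear map $\star:U\times V\to W$, each $u_k\star v_k$ is a linear combination of any $2K+a+b-1$ of the values $f(y_i)\star g(y_i)$, with weights that depend only on the points.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:int} to $x_1,\dots,x_K$ and the $a$ chosen points. Each tuple in $U^a$ is taken at the chosen points by exactly one admissible $f$. The same holds for $g$, which is independent of $f$.

(ii) By bilinearity, $f(x)\star g(x)$ is a polynomial of degree at most $2K+a+b-2$. Its value at $x_k$ is $u_k\star v_k$, so interpolation gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a vector $v$ with one scalar for each block of $\bB$, let $v\cdot\bB$ be the corresponding linear combination of blocks. Define $u\cdot\bA$ likewise. Apply Section~\ref{sec:rank} to each of the $L$ requested pairs. This gives coefficient vectors $\alpha_k,\beta_k$, $k\in[K]$, depending on $D$ but not on the data, such that every output block is a fixed linear combination of the products
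\begin{align}\label{eq:prod}
(\alpha_k\cdot\bA)^\intercal(\beta_k\cdot\bB),\qquad k\in[K].
\end{align}
Use Lemma~\ref{lem} with the following choices. Each of $U,V$ is the space of all blocks of the relevant size if the master holds that input, and the space of all coefficient vectors if the workers store it.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c}
Setting & $u_k$ & $v_k$ & $u\star v$ & $(a,b)$\\ \hline
basic & $\alpha_k\cdot\bA$ & $\beta_k\cdot\bB$ & $u^\intercal v$ & $(0,0)$\\
one-sided $T$-secure & $\alpha_k\cdot\bA$ & $\beta_k\cdot\bB$ & $u^\intercal v$ & $(T,0)$\\
fully $T$-secure & $\alpha_k\cdot\bA$ & $\beta_k\cdot\bB$ & $u^\intercal v$ & $(T,T)$\\
private & $\alpha_k\cdot\bA$ & $\beta_k$ & $u^\intercal(v\cdot\bB)$ & $(0,1)$\\
private and secure & $\alpha_k\cdot\bA$ & $\beta_k$ & $u^\intercal(v\cdot\bB)$ & $(1,1)$\\
fully private & $\alpha_k$ & $\beta_k$ & $(u\cdot\bA)^\intercal(v\cdot\bB)$ & $(1,1)$
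\end{tabular}
\end{center}
The master sends $(f(y_i),g(y_i))$ to worker $i$, and the coefficient vectors in this message form the query $Q_i$. The worker returns $f(y_i)\star g(y_i)$, which in every row is one product $\tilde A_i^\intercal\tilde B_i$ of two coded blocks.

\emph{Recovery.} In every row, $u_k\star v_k$ is the product \eqref{eq:prod}. By (ii), the output is decoded linearly from any $2K+a+b-1$ results. These are the six thresholds.

\emph{Linearity.} A block formed from a library is a linear combination of its blocks. When $f$ is block-valued, take $f(y_1),\dots,f(y_a)$ as the keys, which are uniform by (i). By interpolation, each $f(y_i)$ is a fixed linear combination of these keys and the $u_k$. The same applies to $g$.

\emph{Security and privacy.} The values in (i) are uniform for every fixed $(\bA,\bB,D)$, so they and all their subfamilies are independent of $(\bA,\bB,D)$. This gives \eqref{eq:sec} and the second condition in \eqref{eq:pri}. In the last three rows, a worker's whole message consists of such values, except that $f(y_i)$ is a function of $\bA$ alone when $a=0$. Since $D$ is independent of $(\bA,\bB)$, we get
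\begin{align}\label{eq:strong}
I\big(D;f(y_i),g(y_i),\bA,\bB\big)=0,
\end{align}
which contains the first condition in \eqref{eq:pri} and condition \eqref{eq:fpri}.

Finally, the basic row involves no randomness and uses only (ii). There $\bF$ may be infinite, and the $x_k$ may be chosen among the $y_i$.
\end{proof}

\begin{remark}
The proof never separates the requested matrices from the others, because the library occurs only inside $\star$, which neither the encoder nor the decoder uses. This removes the alignment step of \cite{YA} and \cite{ZL}, together with their separate constructions for one and two libraries. It also removes the random evaluation points, decoys, and rescaling of \cite{YA}. For secrecy, \cite{YA} appeals to \cite{LCC}, and \cite{ZL} to a nonsingularity criterion for the key coefficients. Here, as is customary in secret sharing, it follows from \eqref{eq:int}.
\end{remark}

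\begin{remark}
Condition \eqref{eq:strong} hides the request even from a worker who knows $\bA$. For $L=1$ this is obtained in \cite{YA} at threshold $2R+1$, and here at $2R$. Replacing each $1$ by $T$ in the last column of the table gives, by the same proof, privacy against $T$ colluding workers. For $L=1$, the last two rows then have the threshold $2R+2T-1$ of \cite{ZL}.
\end{remark}

\begin{remark}
Public evaluation points also avoid a case that \cite{YA} leaves untreated. In its private scheme without security, worker $i$ receives $\tilde A(y_i)$ and a list of points having $y_i$ in position $D$, so $\tilde A(y_i)$ must not help to identify $y_i$. Take $p=m=1$ and $n=M=2$ in odd characteristic, and place the pre-encoded blocks $A,-A$ at the nodes $1,-1$. Then $\tilde A(x)=xA$. If $0$ is an allowed point, a worker who receives a nonzero block and finds $0$ first in its list learns that $D=2$. That scheme is repaired by excluding the at most $R-1$ points where the encoding vanishes for all $A$.
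\end{remark}

\section{Achievability Schemes from General Linear Secure Codes}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $(X_\mu)$ list the blocks and keys of the left input, and $(Y_\nu)$ those of the right input. We first show that the given scheme remains decodable and secure when these lie in arbitrary spaces $U,V$ and the workers apply an arbitrary bilinear map $\star$.

A decoding equation equates two fixed linear combinations of the products $X_\mu^\intercal Y_\nu$, for all values of the blocks and keys. Setting all but one $X_\mu$ and one $Y_\nu$ to zero shows that the coefficients agree. Hence the equation holds for $\star$.

Write the left coded blocks of a set of at most $T$ workers as $FX+GZ$, where $X$ lists the data blocks, $Z$ lists the keys, and $F,G$ are scalar matrices. By security, their support is the same for every $X$ as for $X=0$. Reading one entry of each block shows that the column space of $F$ lies in that of $G$, so $F=GH$ for a scalar matrix $H$. The coded blocks thus equal $G(HX+Z)$. Over any space $U$, the tuple $HX+Z$ is uniform for each $X$, so their distribution does not depend on $X$. The same holds on the right, with independent keys.

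Now, on each side where the workers store a library, replace every data block by the unit coefficient vector that selects the corresponding requested block. Use uniform coefficient vectors as the keys on that side, and take $\star$ from the last two rows of the table. The decoder outputs the requested products, and the distribution of the messages to any $T$ workers does not depend on $(\bA,\bB,D)$.
\end{proof}

\section{Conclusion and Future Directions}

Once a stored library is treated as part of the product, the six thresholds of Yu and Avestimehr follow from a single interpolation lemma. By Theorem~\ref{thm:conv}, any better threshold for fully secure linear codes with fixed coefficients and separate keys will carry over to the private settings. The conversion sends one scalar per stored block. We do not know whether a conversion of the same generality can keep the queries as short as those in \cite{YA}.

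\end{document}
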